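\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rmk}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\He}{He}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbs}{\mathbb{S}}
\newcommand{\bbd}{\mathbb{D}}
\newcommand{\mcw}{\mathcal{W}}
\newcommand{\mcr}{\mathcal{R}}

\title{A Short Proof of an H$_1$-ISS Condition for\\
Coupled Linear ODEs and Hyperbolic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the linear matrix inequality (LMI) test of Carvalho
et al.\ (2026) for input-to-state stability (ISS) in the H$_1$-norm. The test
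concerns homogeneous transport equations with constant positive speeds, coupled
at the boundary to a linear controller and a stable disturbance filter. Along
characteristics, the distributed part of the Lyapunov function is a sum of
sliding integrals of scalar signals, which the fundamental theorem of calculus
differentiates in one line. It then suffices to evaluate the LMI on one vector
of boundary values. The companion design theorem, for diagonal filters, follows
in the same way. Both theorems are proved with their original LMIs and their
original class of bounded, finite-energy disturbances, under a weaker condition
on the decay rate. For bounded disturbances of infinite energy, the ultimate
bound is proved after a correction to each LMI. A scalar example shows that
this bound can fail for the uncorrected analysis LMI.
\end{abstract}

\noindent\textbf{Keywords:} coupled ODE-PDE systems, input-to-state stability,
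method of characteristics, LMIs.

\section{Introduction}

Stability of one-dimensional hyperbolic systems is commonly certified by
energies with an exponential weight in space \citep{coron07,bastin16}. The same
energies yield input-to-state stability (ISS) estimates when disturbances are
present; see the survey by \citet{mironchenko20}. For transport equations under
dynamic boundary feedback, \citet{tanwani17} added a weighted energy of the
spatial derivative and obtained H$_1$ estimates, while \citet{coutinho24}
treated analysis and design in the L$_2$-norm. A second line of work uses
characteristics to replace the PDE by a delay equation, as in
\citet{karafyllis14} and \citet{coron15}. For delay equations, exponentially
weighted integrals over the delay interval are a standard tool
\citep{mondie05}.

Recently, \citet{carvalho26} gave a linear matrix inequality (LMI) test for ISS
in the H$_1$-norm with an estimate of the ultimate bound (their Theorem~2), and
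derived a design method from it (their Theorem~3). Their proof of the test,
the only one we know of, differentiates four functionals separately and
integrates by parts twice, once with a second derivative of the state. It then
bounds the interior terms by two further matrix inequalities, tunes two
weights, takes a Schur complement, and invokes a lemma whose proof is omitted.

In this paper, the test is proved in two steps. First, the change of variable
along characteristics merges the two distributed energies into sliding
integrals of scalar boundary signals. Second, the LMI is evaluated on one
vector. There is no integration by parts, interior matrix inequality, tuning of
weights or Schur complement, and the computation holds directly for H$_1$
solutions. The Lyapunov function and the LMIs are those of \citet{carvalho26},
and the passage to delay variables is classical. Our contribution is the
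shortened argument, which uses no external stability result.

One point needs care. In each of the two original LMIs, one block row does not
match the boundary condition. We prove both theorems with these rows as printed.
We also prove that, with the rows corrected, the ultimate bound holds for
persistent disturbances, which is false for the printed analysis LMI.

Sections~\ref{sec:pf} and~\ref{sec:iss} fix the setting and the stability
notion. The main proof is in Section~\ref{sec:sa}. Section~\ref{sec:cd} treats
design, Section~\ref{sec:ex} contains the counterexample, and
Section~\ref{sec:cr} concludes.

\subsection*{Notation}
We write $\bbs^n$ and $\bbd^n$ for the symmetric and the diagonal real
$n\times n$ matrices, $\He\{W\}:=W+W^\top$, and $\star$ for a block fixed by
symmetry. The Euclidean norm and its induced matrix norm are both denoted by
$|\cdot|$, and $\col(\cdot)$ stacks vectors. The norm of $L^2(0,1)$ is
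$\|\cdot\|_{\mathcal L_2}$, and $\|w\|_\infty$ is the essential supremum of
$|w(t)|$ over $t\ge0$. Relations that involve derivatives hold for almost
every~$t$.

\section{Problem Formulation}\label{sec:pf}

For $t\ge0$ and $z\in[0,1]$, the closed loop is
\begin{align}
\partial_t\xi(t,z)&=-\Lambda\,\partial_z\xi(t,z), &
\xi(t,0)&=H\xi(t,1)+B_uu+B_vv, \label{eq:pde}\\
\dot v&=Mv+B_ww, & y&=\xi(t,1)+D_vv, \label{eq:filter}\\
\dot\eta&=R\eta+Sy, & u&=K_1\eta+K_2y. \label{eq:ctrl}
\end{align}
Here $\xi\in\bbr^n$ is the distributed state, $v\in\bbr^{n_v}$ the filter state,
$\eta\in\bbr^{n_\eta}$ the controller state, $u\in\bbr^{n_u}$ the control and
$w\in\bbr^{n_w}$ the disturbance. All matrices are constant, $M$ is Hurwitz, and
$\Lambda=\diag\{\lambda_1,\dots,\lambda_n\}>0$. Put $\lambda:=\min_i\lambda_i$
and $\tau_i:=1/\lambda_i$. With $A:=H+B_uK_2$ and $C:=B_v+B_uK_2D_v$, the
boundary condition reads
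\begin{equation}\label{eq:bc}
\xi(t,0)=A\xi(t,1)+B_uK_1\eta+Cv .
\end{equation}
The state $x=(\xi,v,\eta)$ is measured by
\[
\|x\|_X:=\|\xi\|_{\mathcal L_2}+\|\partial_z\xi\|_{\mathcal L_2}+|v|+|\eta| .
\]
Initial states have $\xi(0,\cdot)\in H^1(0,1)$ and satisfy \eqref{eq:bc} at
$t=0$. This includes the compatible $C^1$ data of \citet{carvalho26}. Let
$\mcw_\infty$ be the set of measurable $w$ with $\|w\|_\infty\le1$. Their
standing assumption is:
\begin{itemize}
\item[\textbf{A1}] $w\in\mcw:=\mcw_\infty\cap L^2(0,\infty)$.
\end{itemize}

\begin{rmk}[Solutions]
The transport equation says that
\begin{equation}\label{eq:char}
\xi_i(t,z)=a_i(t-\tau_iz),\qquad i=1,\dots,n,
\end{equation}
where $a_i$ is given on $[-\tau_i,0]$ by the initial state. On successive time
intervals of length $\min_i\tau_i$, the trace $\xi(\cdot,1)$ is already known
and of class $H^1$. The ODEs then determine $v$ and $\eta$, and \eqref{eq:bc}
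continues each $a_i$, without a jump, as an $H^1$ function. So every bounded
measurable $w$ gives a unique solution, with $a_i$ of class $H^1$ on bounded
intervals. In particular, $\partial_z\xi(t,0)$ and $\partial_z\xi(t,1)$ are
defined for almost every $t$.
\end{rmk}

There are two problems.
\begin{itemize}
\item[\textbf{P1}] For a given controller \eqref{eq:ctrl}, certify ISS and bound
the state for large times.
\item[\textbf{P2}] Find a controller for which such a certificate exists.
\end{itemize}

\section{H$_1$-ISS Characterization}\label{sec:iss}

\begin{dfn}
System \eqref{eq:pde}--\eqref{eq:ctrl} is \emph{exponentially ISS with rate}
$\alpha>0$ if there are $\rho,\varrho>0$ such that all solutions with bounded
$w$ satisfy
\[
\|x(t)\|_X\le\rho\,\e^{-\alpha t}\|x(0)\|_X+\varrho\|w\|_\infty,\qquad t\ge0 .
\]
\end{dfn}

Given positive definite $P_1,P_2\in\bbd^n$, $P_3\in\bbs^{n_\eta}$ and
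$P_4\in\bbs^{n_v}$, define
\begin{equation}\label{eq:V}
V:=U+\int_0^1\e^{-z}\big(\xi^\top P_1\xi
+\partial_z\xi^\top P_2\,\partial_z\xi\big)\,dz,\qquad
U:=\eta^\top P_3\eta+v^\top P_4v,
\end{equation}
and $\mcr:=\{x:V(x)\le1\}$. If the eigenvalues of $P_1,\dots,P_4$ lie in
$[p,q]$ with $p>0$, then
\begin{equation}\label{eq:equiv}
\frac{p}{4\e}\,\|x\|_X^2\le V(x)\le q\,\|x\|_X^2 .
\end{equation}
In \citet[Lemma~1]{carvalho26}, calling $\mcr$ an estimate of the
ultimate-bound set means that trajectories converge to $\mcr$. We use a slightly
stronger notion.

\begin{dfn}
$\mcr$ is an \emph{ultimate bound} for a class of disturbances if every solution
driven by a member of the class lies in $\mcr$ for all large $t$.
\end{dfn}

Throughout, $\alpha,\beta>0$ are given and $\kappa:=2\alpha+\beta$.

\begin{lem}\label{lem:iss}
Suppose that, for some $\gamma>0$ and along every solution with bounded $w$, the
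function $V$ is locally absolutely continuous and
\begin{equation}\label{eq:diss}
\dot V+\kappa V\le\gamma|w|^2 .
\end{equation}
Then:
\begin{itemize}
\item[(a)] the system is exponentially ISS with rate $\alpha$;
\item[(b)] $V(t)\to0$ for every $w\in\mcw$, so $\mcr$ is an ultimate bound for
$\mcw$;
\item[(c)] if $\gamma=\beta$, then $\mcr$ is an ultimate bound for
$\mcw_\infty$, and is forward invariant under these disturbances.
\end{itemize}
\end{lem}

\begin{proof}
Integrating \eqref{eq:diss} gives
\[
V(t)\le\e^{-\kappa t}V(0)+\gamma\int_0^t\e^{-\kappa(t-s)}|w(s)|^2ds .
\]
The integral is at most $(1-\e^{-\kappa t})\|w\|_\infty^2/\kappa$. This gives
(a) by \eqref{eq:equiv}, and (c) because $\beta<\kappa$. For $w\in L^2$ the
integral tends to zero by dominated convergence, which gives (b).
\end{proof}

\section{Stability Analysis}\label{sec:sa}

For a fixed matrix $N\in\bbr^{n\times n_w}$, let
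\begin{align*}
\Psi_a&:=\begin{bmatrix}
-\e^{-1}\Lambda P_2&\star&\star&\star&\star\\
0&-\e^{-1}\Lambda P_1&\star&\star&\star\\
0&P_3S&\He\{P_3R\}+\kappa P_3&\star&\star\\
0&0&D_v^\top S^\top P_3&\He\{P_4M\}+\kappa P_4&\star\\
0&0&0&B_w^\top P_4&-\beta I
\end{bmatrix},\\[1mm]
\Phi_a&:=\begin{bmatrix}0&A&B_uK_1&C&0\end{bmatrix},\\
\Phi_b&:=\begin{bmatrix}
A\Lambda&-B_uK_1S&-B_uK_1R&-(CM+B_uK_1SD_v)&N-CB_w\end{bmatrix}.
\end{align*}
The choice $N=B_uK_2D_vB_w$ turns the last block of $\Phi_b$ into $-B_vB_w$ and
gives exactly the matrices of \citet{carvalho26}. Their Theorem~2 is therefore
contained in the first assertion below, with this $N$ and under their stronger
hypothesis $\kappa\le\e^{-1}\lambda$. The choice $N=0$ is the one that matches
the boundary condition.

\begin{thm}\label{thm:main}
Let $\kappa=2\alpha+\beta\le\lambda$. Suppose that positive definite
$P_1,P_2\in\bbd^n$, $P_3\in\bbs^{n_\eta}$ and $P_4\in\bbs^{n_v}$ satisfy
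\begin{equation}\label{eq:lmi}
\Omega:=\begin{bmatrix}
\Psi_a&\star&\star\\
P_1\Lambda\Phi_a&-P_1\Lambda&\star\\
P_2\Phi_b&0&-P_2\Lambda
\end{bmatrix}<0 .
\end{equation}
Then \eqref{eq:pde}--\eqref{eq:ctrl} is exponentially ISS with rate $\alpha$,
and $\mcr$ is an ultimate bound for $\mcw$. If $N=0$, then $\mcr$ is also a
forward invariant ultimate bound for $\mcw_\infty$.
\end{thm}

\begin{proof}
$(i)$ \emph{Sliding integrals.} Let $p_{1i},p_{2i}$ be the diagonal entries of
$P_1,P_2$, and put
\[
f_i:=\lambda_ip_{1i}\,a_i^2+\tau_ip_{2i}\,\dot a_i^2,\qquad
F(t,z):=\xi^\top P_1\Lambda\xi+\partial_z\xi^\top P_2\Lambda\,\partial_z\xi .
\]
By \eqref{eq:char}, $F(t,z)=\sum_if_i(t-\tau_iz)$, and the substitution
$s=t-\tau_iz$ in \eqref{eq:V} gives
\[
V=U+\sum_iW_i,\qquad
W_i(t):=\int_{t-\tau_i}^{t}\e^{-\lambda_i(t-s)}f_i(s)\,ds\ \ge0 .
\]
As $f_i$ is locally integrable, $W_i$ is locally absolutely continuous, and
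\[
\dot W_i+\lambda_iW_i=f_i(t)-\e^{-1}f_i(t-\tau_i).
\]
Summing over $i$ and using $\kappa\le\lambda_i$, we get
\begin{equation}\label{eq:key}
\dot V+\kappa V\le\dot U+\kappa U-\e^{-1}F(t,1)+F(t,0)
=\beta|w|^2+\phi^\top\Psi_a\phi+F(t,0),
\end{equation}
where $\phi:=\col\big(\partial_z\xi(t,1),\xi(t,1),\eta,v,w\big)$. The equality
holds because
\[
\dot U=2\eta^\top P_3\big(R\eta+S\xi(t,1)+SD_vv\big)+2v^\top P_4(Mv+B_ww).
\]

$(ii)$ \emph{One test vector.} Equation \eqref{eq:bc} and its time derivative
give
\begin{align*}
\Phi_a\phi&=\xi(t,0),\\
\Phi_b\phi&=A\Lambda\,\partial_z\xi(t,1)-B_uK_1\dot\eta-C\dot v+Nw
=\Lambda\,\partial_z\xi(t,0)+Nw .
\end{align*}
Hence, for $\chi:=\col\big(\phi,\xi(t,0),\partial_z\xi(t,0)\big)$,
\[
\chi^\top\Omega\chi=\phi^\top\Psi_a\phi+F(t,0)
+2\,\partial_z\xi(t,0)^\top P_2Nw .
\]
Choose $\delta>0$ with $\Omega\le-\delta I$. Then \eqref{eq:key} yields
\begin{align*}
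\dot V+\kappa V
&\le\beta|w|^2-\delta|\partial_z\xi(t,0)|^2+2|\partial_z\xi(t,0)|\,|P_2Nw|\\
&\le\big(\beta+|P_2N|^2/\delta\big)|w|^2 ,
\end{align*}
and Lemma~\ref{lem:iss} applies, with $\gamma=\beta$ when $N=0$.
\end{proof}

\begin{rmk}
Integrating the derivative energy by parts requires $\partial_z^2\xi$. This need
not exist as a function, since a jump of $w$ in general produces a jump of
$\partial_z\xi$. That route therefore needs a density argument as well; compare
\citet[Remark~4]{tanwani17}. Step $(i)$ needs only $f_i\in L^1_{\rm loc}$.
The rate $\lambda$ for the distributed terms, in place of $\e^{-1}\lambda$,
already appears in \citet[Section~4.4]{tanwani17}.
\end{rmk}

\section{Boundary Control Design}\label{sec:cd}

The design theorem of \citet{carvalho26} follows from \eqref{eq:key} with a
different test vector. It uses one more assumption.
\begin{itemize}
\item[\textbf{A2}] $n_\eta=n_v=n_w=n$, and $M,B_w,D_v\in\bbd^n$.
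\end{itemize}
The unknowns are $Q_1,Q_2,G\in\bbd^n$, $P_3,P_p\in\bbs^n$,
$K_1,K_p\in\bbr^{n_u\times n}$ and $R_p,S_p,L_p\in\bbr^{n\times n}$. Here $G$ is
a slack variable of the kind introduced by \citet{oliveira99}. Let
$\tilde\Psi_a=[\tilde\psi_{ij}]_{i,j=1,\dots,7}$ be symmetric, with the following
blocks on and below the diagonal and zeros in the other such positions:
\begin{align*}
\tilde\psi_{11}&=\e^{-1}\Lambda(Q_2-2G), &
\tilde\psi_{22}&=\e^{-1}\Lambda(Q_1-2G), &
\tilde\psi_{32}&=S_p,\\
\tilde\psi_{33}&=\He\{R_p\}+\kappa P_3, &
\tilde\psi_{43}&=D_vS_p^\top, &
\tilde\psi_{44}&=\He\{P_pM\}+\kappa P_p,\\
\tilde\psi_{54}&=B_wP_p, &
\tilde\psi_{55}&=\beta(I-2G), &
\tilde\psi_{62}&=S_p,\\
\tilde\psi_{63}&=R_p, &
\tilde\psi_{64}&=S_pD_v, &
\tilde\psi_{66}&=-2P_3,\\
\tilde\psi_{71}&=-L_p\Lambda, &
\tilde\psi_{74}&=L_pD_vM, &
\tilde\psi_{75}&=L_pD_vB_w,\\
\tilde\psi_{77}&=-\He\{L_p\}.
\end{align*}
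For fixed $E_1,E_2\in\bbr^{n\times n}$, let
\begin{align*}
\tilde\Psi_b&:=\Lambda\begin{bmatrix}
0&HG+B_uK_p&B_uK_1&B_uK_pD_v+E_1G&E_2G&0&0\end{bmatrix},\\
\tilde\Psi_c&:=\begin{bmatrix}
H\Lambda G&0&0&-B_vMG&-B_vB_wG&-B_uK_1&-B_uK_p\end{bmatrix}.
\end{align*}
The original theorem has $(E_1,E_2)=(0,B_w)$. The choice that matches the
boundary condition is $(E_1,E_2)=(B_v,0)$.

\begin{thm}\label{thm:design}
Assume \textbf{A2} and $\kappa\le\lambda$. Suppose that $P_p>0$ and
\begin{equation}\label{eq:lmi2}
\tilde\Omega:=\begin{bmatrix}
\tilde\Psi_a&\star&\star\\
\tilde\Psi_b&-Q_1\Lambda&\star\\
\tilde\Psi_c&0&-Q_2\Lambda
\end{bmatrix}<0 .
\end{equation}
Take the controller with matrices $K_1$, $K_2:=K_pG^{-1}$, $R:=P_3^{-1}R_p$ and
$S:=P_3^{-1}S_pG^{-1}$. Define $V$ by $P_1:=Q_1^{-1}$, $P_2:=Q_2^{-1}$, $P_3$
and $P_4:=G^{-1}P_pG^{-1}$. Then the closed loop is exponentially ISS with rate
$\alpha$, and $\mcr$ is an ultimate bound for $\mcw$. If $(E_1,E_2)=(B_v,0)$,
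then $\mcr$ is also a forward invariant ultimate bound for $\mcw_\infty$.
\end{thm}

\begin{proof}
The diagonal blocks of \eqref{eq:lmi2} show that $Q_1,Q_2,G,P_3>0$. So the
controller and $V$ are well defined, and \eqref{eq:key}, which did not use
\eqref{eq:lmi}, holds. Evaluate $\tilde\Omega$ on
\[
\tilde\chi:=\col\big(G^{-1}\partial_z\xi(t,1),\,G^{-1}\xi(t,1),\,\eta,\,
G^{-1}v,\,G^{-1}w,\,\dot\eta,\,G^{-1}\dot y,\,P_1\xi(t,0),\,
P_2\partial_z\xi(t,0)\big),
\]
recalling that $G$ commutes with $\Lambda$, $M$, $B_w$ and $D_v$.

The leading $5\times5$ blocks contribute at least $\phi^\top\Psi_a\phi$. Indeed,
all terms agree except those of $\tilde\psi_{11}$, $\tilde\psi_{22}$ and
$\tilde\psi_{55}$, and for these we use $G^{-1}(Q-2G)G^{-1}\ge-Q^{-1}$ with
$Q=Q_2,Q_1,I$.

Applied to $\tilde\chi$, the parts of block rows $6,7,8,9$ to the left of the
diagonal give, respectively,
\[
P_3\dot\eta,\qquad L_pG^{-1}\dot y,\qquad\Lambda\big(\xi(t,0)+r\big),\qquad
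\Lambda\,\partial_z\xi(t,0),
\]
where $r:=(E_1-B_v)v+E_2w$. Each of these rows contributes twice its
off-diagonal term plus its diagonal term. Rows $6$ and $7$ thus contribute zero,
and rows $8$ and $9$ contribute $F(t,0)+2\xi(t,0)^\top P_1\Lambda r$. If
$\tilde\Omega\le-\delta I$ with $\delta>0$, then \eqref{eq:key} gives
\[
\dot V+\kappa V\le\beta|w|^2-\delta|P_1\xi(t,0)|^2-2\xi(t,0)^\top P_1\Lambda r
\le\beta|w|^2+|\Lambda r|^2/\delta .
\]

For $(E_1,E_2)=(B_v,0)$ we have $r=0$, and Lemma~\ref{lem:iss} applies with
$\gamma=\beta$. In general, $\tilde\psi_{44}<0$ means
$\He\{P_4M\}+\kappa P_4<0$. So $V_4:=v^\top P_4v$ satisfies
$\dot V_4+\kappa V_4\le-c_1|v|^2+c_2|w|^2$ for some $c_1,c_2>0$. For large $k$,
the function $V+kV_4$ then satisfies \eqref{eq:diss} with some $\gamma$. It has
the form \eqref{eq:V} and dominates $V$, so parts (a) and (b) of
Lemma~\ref{lem:iss} finish the proof.
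\end{proof}

\section{Illustrative Example}\label{sec:ex}

This section is not used in the proofs. It shows that the last assertion of
Theorem~\ref{thm:main} fails for the original choice of $N$, even when
$\kappa\le\e^{-1}\lambda$. Let all signals be scalar, with
\[
\Lambda=B_u=B_v=B_w=D_v=K_2=1,\quad H=-\tfrac23,\quad M=-10,\quad
K_1=S=0,\quad R=-1 .
\]
Then $A=1/3$, $C=2$, and the original choice is $N=1$. Take $\alpha=0.005$ and
$\beta=0.35$, so that $\kappa=0.36<\e^{-1}$, and take
$(P_1,P_2,P_3,P_4)=(0.1,\,0.2,\,1,\,6.5)$.

By a Schur complement, \eqref{eq:lmi} holds if the following form in
$\phi=\col(b_1,b_2,\eta,v,w)$ is negative definite:
\[
J(\phi):=\phi^\top\Psi_a\phi+0.1\,(b_2/3+2v)^2+0.2\,(b_1/3+20v-w)^2 .
\]
The inequality $(b/3+s)^2\le b^2/3+3s^2/2$ gives
\[
J(\phi)\le-\big(\e^{-1}-\tfrac13\big)\big(0.2\,b_1^2+0.1\,b_2^2\big)
-1.64\,\eta^2-\big(7.06\,v^2-vw+0.05\,w^2\big).
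\]
Since $4\cdot7.06\cdot0.05>1$, the LMI holds.

Let $w$ alternate between $1$ and $-1$ on intervals of length $1/200$. The
periodic solution of $\dot v=-10v+w$ satisfies
$|v|\le\frac1{10}\tanh\frac1{40}\le\frac1{400}$. Its period divides the
transport time $1$, so $\xi(t,z)=3v(t-z)$ and $\eta=0$ solve the closed loop.
Along this solution $|\partial_z\xi|\ge3\cdot\frac{39}{40}$ almost everywhere.
Hence, for all $t$,
\[
V(t)\ge0.2\cdot9\cdot\big(\tfrac{39}{40}\big)^2(1-\e^{-1})>1.08 .
\]

Now start from rest and switch this disturbance on at $t=1$. By linearity and
ISS, the solution converges to the periodic one, so $\liminf_{t\to\infty}V(t)>1$.
Thus $\mcr$ is not an ultimate bound for $\mcw_\infty$. Switching the disturbance
off at a late time gives a member of $\mcw$ that drives the state from rest to a
point outside $\mcr$.

In particular, the original LMI does not imply \eqref{eq:diss} with
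$\gamma=\beta$, which is the inequality asserted in the original proof. The
cause is the term $B_uK_2D_vB_ww$, which is missing from the differentiated
boundary condition in \citet[Eq.~(29)]{carvalho26}. Their theorem nevertheless
holds as stated, because \textbf{A1} requires finite energy.

\section{Concluding Remarks}\label{sec:cr}

The H$_1$-ISS test of \citet{carvalho26} follows from the derivative of a
sliding integral and one evaluation of its LMI, and their design theorem from
one more evaluation. Both hold as stated under \textbf{A1}, with
$2\alpha+\beta\le\lambda$ in place of $2\alpha+\beta\le\e^{-1}\lambda$. To bound
the response to persistent disturbances, or the set reachable from rest, the
LMIs should be used with $N=0$ and $(E_1,E_2)=(B_v,0)$. The argument relies on
the exact formula \eqref{eq:char}, so it does not cover in-domain coupling or
source terms.

\end{document}
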